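\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\qf}{qf}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Gr}{Gr}

\title{A Short Convergence Proof for Wasserstein Canonical Variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Li and Lin for Optimal Transport And Fisher-ratio (OTAF) dimension reduction. The inequality that makes backtracking terminate, taken in its strict form, yields a neighborhood of each nonstationary projection that the iteration visits at most once. Compactness then finishes the proof. We use no descent lemma, no mean value theorem, and no limit or uniform bound for the accepted step sizes. The envelope identity is proved directly from the vertices of the transport polytope. Every conclusion of the theorem is obtained, for both empirical measures and Gaussian mixtures, and its Lipschitz hypothesis is not needed. The same argument shows that an accumulation point is stationary as soon as the condition on tied couplings holds at that one point.
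\end{abstract}

\noindent\textbf{Keywords:} Optimal transport, Canonical variates, Grassmann manifold, Armijo backtracking, First-order convergence

\section{Introduction}
\label{sec:intro}

A single-cell study records many cells from each subject, so its unit of analysis is a distribution on a feature space. To separate classes of such distributions, \citet{li2024canonical} choose a linear projection that maximizes the ratio of between-class to within-class transport costs. Their method, OTAF, climbs this ratio by gradient steps with the backtracking rule of \citet{armijo1966}. Their main theorem says that, under regularity conditions, the line search terminates, the objective increases and converges, and the gradients tend to zero.

The proofs known to us for theorems of this kind fall into three groups, according to how they rule out steps that are too short. \emph{Quadratic-bound proofs} derive a uniform second-order estimate from a Lipschitz condition, bound the accepted steps from below, and sum the gains \citep{boumal2019}. Li and Lin take this route, citing the estimate and using the envelope theorem of \citet{Danskin1967} to identify the gradient. \emph{Mean-value proofs} need only a continuous gradient. They show that the steps would tend to zero along a subsequence with a nonstationary limit, and apply the mean value theorem to the last rejected trial; see \citet[Proposition~1.2.1]{bertsekas1999} and \citet[Theorem~4.3.1]{absil2008}.

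\emph{Fixed-trial proofs} are the most elementary of the three and the closest to ours. They appear in the work of \citet{fliege2000} on multicriteria optimization, which \citet{bento2012} extend to manifolds. They extract a subsequence along which the steps converge and treat positive and zero limits separately. In the second case, they pass to the limit in a rejected test with a fixed trial index, and then let that index grow.

All three groups first show that the line search terminates and then study the sequence of accepted steps. This raises the question considered here: \emph{Can convergence be read off directly from the reason that the line search terminates?}

It can. At a nonstationary point, some trial passes the Armijo test strictly. Inserting a constant $c$ between the current value and the threshold gives
\begin{equation}
\text{current value}\;<\;c\;<\;\text{Armijo threshold}\;<\;\text{trial value}.
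\label{eq:idea}
\end{equation}
With $c$ and the trial index fixed, these inequalities define an open set. On this set the objective is below $c$, and one iteration carries it above $c$. An increasing iteration can therefore never return.

Several ingredients come from earlier work. Holding the trial index fixed is the device of Fliege and Svaiter. The principle that locally uniform improvement excludes accumulation points underlies the general convergence theorems of \citet{polak1969} and \citet{zangwill1969}. Relatedly, \citet{truong2018} use the fact that Armijo steps stay bounded below on compact sets without stationary points. Our envelope argument is the familiar finite case of Danskin's theorem, proved in full. What we add is the chain~\eqref{eq:idea}, which replaces the analysis of the step sequence.

The paper makes three contributions.
\begin{enumerate}[leftmargin=*,label=(\roman*),itemsep=1pt,topsep=3pt]
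\item We prove the full OTAF convergence theorem from first-order calculus and compactness, without invoking any result of Li and Lin or any general envelope or convergence theorem.
\item We remove the theorem's Lipschitz hypothesis. Continuity of the gradient suffices, and it follows from the other hypotheses.
\item We show that stationarity of an accumulation point requires the condition on tied couplings only at that point.
\end{enumerate}

Section~\ref{sec:prelim} fixes the transport costs and the geometry. Section~\ref{sec:method} describes the iteration and states the results. Section~\ref{sec:compare} compares the proofs, and Section~\ref{sec:discuss} discusses the scope of the argument. Appendix~\ref{ap:main} contains the complete proof of the theorem, and Appendix~\ref{ap:ties} treats tied couplings.

\section{Preliminaries}
\label{sec:prelim}

Let $\St(q,d)=\{A\in\mathbb R^{d\times q}:A^\top A=I_q\}$, where $q<d$. Matrix norms and inner products are Frobenius. Subject $k$ is represented by finitely many atoms with fixed weights $p^{(k)}_a\geq0$ summing to one. The atoms are points $x^{(k)}_a\in\mathbb R^d$ for an empirical measure, and Gaussians $N(\mu^{(k)}_a,\Sigma^{(k)}_a)$ for a Gaussian mixture model (GMM).

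For a pair of subjects $\vartheta=(k_1,k_2)$, the cost of matching atom $a$ with atom $b$ after projection by $A$ is
\[
C^{(\vartheta)}_{ab}(A)=\|A^\top(x^{(k_1)}_a-x^{(k_2)}_b)\|^2
\]
in the empirical case. In the GMM case, with $S_1=A^\top\Sigma^{(k_1)}_aA$ and $S_2=A^\top\Sigma^{(k_2)}_bA$, it is
\[
C^{(\vartheta)}_{ab}(A)=\|A^\top(\mu^{(k_1)}_a-\mu^{(k_2)}_b)\|^2
+\tr\bigl[S_1+S_2-2(S_1^{1/2}S_2S_1^{1/2})^{1/2}\bigr].
\]
The first cost is a polynomial in $A$. The second is smooth in $A\in\mathbb R^{d\times q}$ wherever $S_1,S_2\succ0$, because the matrix square root is smooth on positive-definite matrices. Let $\Pi_\vartheta$ be the polytope of couplings, that is, of nonnegative matrices with marginals $p^{(k_1)}$ and $p^{(k_2)}$. Put
\[
\varphi^{(\vartheta)}(A,\lambda)=\sum_{a,b}\lambda_{ab}C^{(\vartheta)}_{ab}(A),
\qquad
D^{(\vartheta)}(A)=\min_{\lambda\in\Pi_\vartheta}\varphi^{(\vartheta)}(A,\lambda).
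\]
Then $D^{(\vartheta)}$ is the squared 2-Wasserstein distance between projected empirical measures, or the squared Minimized Aggregated Wasserstein distance between projected GMMs \citep{chen2020,delon2020}.

These quantities depend on $A\in\St(q,d)$ only through its span, a point of the Grassmann manifold $\Gr(q,d)$. We identify a subset of $\Gr(q,d)$ with the set of all its orthonormal representatives, which preserves openness and compactness. Since $\St(q,d)$ is compact, every accumulation point of a sequence of spans is the span of an accumulation point of the matrices.

A tangent direction at $A$ is a matrix $H$ with $A^\top H=0$. For such a direction, $(A+H)^\top(A+H)=I_q+H^\top H$, so
\begin{equation}
\rho(A,H):=(A+H)(I_q+H^\top H)^{-1/2}=A+H+O(\|H\|^2)
\label{eq:rho}
\end{equation}
is an orthonormal representative of $\operatorname{span}(A+H)$, continuous in $(A,H)$. The orthonormal QR factor $\qf(A+H)$ has the same span. The map $H\mapsto\operatorname{span}(A+H)$ is the standard chart at $A$ \citep{absil2008}. Thus a function $h$ of the span is differentiable at $A$, with Grassmann gradient the tangent direction $\grad h(A)$, exactly when
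\begin{equation}
h(\rho(A,H))=h(A)+\langle\grad h(A),H\rangle+o(\|H\|).
\label{eq:grad}
\end{equation}
If $h$ is the restriction of a smooth function of the unconstrained matrix $A$, Eq.~\eqref{eq:rho} gives $\grad h(A)=(I_d-AA^\top)\nabla h(A)$.

\section{Method}
\label{sec:method}

\subsection{The OTAF Objective}

The objective and the iteration are those of \citet{li2024canonical}. Fix either representation, and let $\mathcal I_B$ and $\mathcal I_W$ be the finite nonempty sets of selected between-class and within-class pairs. Let $\Gamma=(\lambda^{(\vartheta)})_\vartheta$ assign a coupling to each selected pair. For $\iota\in\{B,W\}$, define
\[
V^{\mathrm{opt}}_\iota(A)=\frac1{|\mathcal I_\iota|}\sum_{\vartheta\in\mathcal I_\iota}D^{(\vartheta)}(A),
\qquad
V^{\mathrm{fix}}_\iota(A;\Gamma)=\frac1{|\mathcal I_\iota|}\sum_{\vartheta\in\mathcal I_\iota}\varphi^{(\vartheta)}(A,\lambda^{(\vartheta)}).
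\]
The objective, defined where its denominator is positive, and the search direction are
\[
F(A)=\frac{V^{\mathrm{opt}}_B(A)}{V^{\mathrm{opt}}_W(A)},
\qquad
G(A,\Gamma)=(I_d-AA^\top)\,\nabla_A\frac{V^{\mathrm{fix}}_B(A;\Gamma)}{V^{\mathrm{fix}}_W(A;\Gamma)}.
\]
We say that $\Gamma$ is \emph{optimal at} $A$ if each $\lambda^{(\vartheta)}$ attains $D^{(\vartheta)}(A)$. We call $A$ \emph{regular} if, for each selected pair, $\grad_A\varphi^{(\vartheta)}(A,\lambda)$ is the same for all couplings $\lambda$ optimal at $A$.

We consider three conditions on an open set $\mathcal U\subseteq\Gr(q,d)$:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=1pt]
\item $V^{\mathrm{opt}}_W\geq\nu>0$ on $\mathcal U$;
\item every point of $\mathcal U$ is regular;
\item in the GMM case, the projected component covariances are positive definite on $\mathcal U$.
\end{enumerate}

\begin{proposition}[Gradient of the objective]
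\label{prop:envelope}
Assume (i) and (iii). Then $F$ is continuous on $\mathcal U$. At each regular $A\in\mathcal U$, it is differentiable, and $\grad F(A)=G(A,\Gamma)$ for every $\Gamma$ optimal at $A$. If (ii) also holds, $\grad F$ is continuous on $\mathcal U$.
\end{proposition}

Appendix~\ref{ap:main} proves this by writing each transport cost as a minimum of finitely many smooth functions.

\subsection{Exact-Gradient Iteration}

Fix $\omega\in(0,1)$ and a starting projection $A_0$ at which $F$ is defined. Iteration $\tau$ has three steps.
\begin{enumerate}[itemsep=2pt]
\item \textbf{Form the direction:} Choose any $\Gamma_\tau$ optimal at $A_\tau$ and set $G_\tau=G(A_\tau,\Gamma_\tau)$. Stop if $G_\tau=0$.
\item \textbf{Backtrack:} For $j=0,1,\ldots$, trial $j$ uses the step size $\alpha=2^{-j}\min\{1,\|G_\tau\|^{-1}\}$ and the projection $A'=\qf(A_\tau+\alpha G_\tau)$. It \emph{passes} if $V^{\mathrm{opt}}_W(A')>0$ and
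\begin{equation}
F(A')\geq F(A_\tau)+\omega\alpha\|G_\tau\|^2.
\label{eq:armijo}
\end{equation}
\item \textbf{Move:} Let $\alpha_\tau$ and $A_{\tau+1}$ be the step size and projection of the first trial that passes.
\end{enumerate}
In statements about limits, a run that stops is continued as a constant sequence.

\begin{theorem}[Convergence of exact-gradient OTAF]
\label{thm:main}
Suppose that $\mathcal L_0=\{A:F(A)\geq F(A_0)\}$ is compact and lies in an open set $\mathcal U$ satisfying (i)--(iii). Then the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em,itemsep=1pt]
\item Whenever $\grad F(A_\tau)\neq0$, some trial passes, and
\[
F(A_{\tau+1})-F(A_\tau)\geq\omega\alpha_\tau\|\grad F(A_\tau)\|^2>0.
\]
\item The values $F(A_\tau)$ converge.
\item $\|\grad F(A_\tau)\|\to0$, and $\grad F$ vanishes at every accumulation point of $(A_\tau)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:main}. Parts (a)--(c) are all the conclusions of the theorem in Section~3.2 of \citet{li2024canonical}, and the hypotheses stated there imply ours. Condition (i) is unchanged. Their second condition includes the requirement that the optimal coupling be locally unique or that all optimal couplings have the same derivative. The optimal couplings form a convex set, so local uniqueness implies uniqueness, and either alternative gives (ii). Their third condition is the uniform version of (iii). Their fourth condition, Lipschitz continuity of $\grad F$, is omitted.

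\subsection{Tied Couplings}

Condition (ii) is restrictive, because it forbids a kink in any pairwise cost anywhere in $\mathcal U$. The neighborhood in Eq.~\eqref{eq:idea} is built from a derivative at a single point, so the argument also gives a local statement.

\begin{proposition}[Regular accumulation points]
\label{prop:ties}
Keep the hypotheses of Theorem~\ref{thm:main} except (ii), and suppose that every line search in the run terminates. Then, at every regular accumulation point of $(A_\tau)$, the function $F$ is differentiable and has zero gradient.
\end{proposition}

Appendix~\ref{ap:ties} gives the proof. The iterates may cross kinks or land on them, and $F$ need not be differentiable in any neighborhood of the limit.

\section{Comparison with Earlier Proofs}
\label{sec:compare}

A proof for OTAF must identify $G_\tau$ with the gradient of $F$ and show that backtracking terminates. Table~\ref{tab:compare} lists the further steps taken by each of the three earlier arguments.

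\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
& Quadratic & Mean & Fixed & This\\
Step & bound & value & trial & paper\\
\midrule
Control of the derivative along a trial curve & yes & yes & no & no\\
Sum or limit of the objective increments & yes & yes & yes & no\\
Uniform bound or limit for the accepted steps & yes & yes & yes & no\\
Subsequential limit in a rejected test & no & yes & yes & no\\
Separate cases for the limiting step size & no & no & yes & no\\
\bottomrule
\end{tabular}
\caption{Steps used to prove first-order convergence. The first three columns refer to \citet[Appendix~B]{li2024canonical}, \citet[Theorem~4.3.1]{absil2008}, and \citet[Theorem~10 of the arXiv version]{bento2012}.}
\label{tab:compare}
\end{table}

Our proof replaces these steps by the single line in Eq.~\eqref{eq:jump} and a finite subcover. The closest comparison is with the fixed-trial proof. \citet{bento2012} obtain the strict Armijo inequality when they show that the line search terminates, and later recover the same first-order information from rejected trials through two successive limits. Here the derivative is used once, and the resulting open sets give both termination and convergence. No rejected trial is examined.

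The proof also looks at a trial curve only at its two endpoints. It therefore needs no uniform radius within which such curves stay in $\mathcal U$.

\section{Conclusion and Discussion}
\label{sec:discuss}

We have derived the OTAF convergence theorem from the fact that each nonstationary projection has a neighborhood visited at most once. The transport structure enters only through Proposition~\ref{prop:envelope}.

Like the theorem, the argument is qualitative. The proof of Li and Lin shows along the way that the squared gradient norms are summable under their Lipschitz hypothesis. That estimate is not part of their theorem, and our argument does not supply it. Proposition~\ref{prop:ties} also says nothing about accumulation points that are not regular. For minimizing a pointwise minimum of smooth functions on a manifold, such points are covered by \citet{kanzow2026}. In OTAF, the between-class minima are being maximized, so their kinks call for a different analysis.

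\appendix

\section{Proof of First-Order Convergence}
\label{ap:main}

\paragraph{Proof of Proposition~\ref{prop:envelope}.}
Fix a selected pair and drop $\vartheta$. Since $\varphi$ is linear in $\lambda$, we have $D=\min_v\varphi(\cdot,v)$ over the finitely many vertices $v$ of $\Pi$. Each $\varphi(\cdot,v)$ is smooth on $\mathcal U$, using (iii) in the GMM case. Hence $D$ is continuous, and near a given $A\in\mathcal U$ only vertices optimal at $A$ can attain the minimum.

If $A$ is regular, let $g$ be the gradient shared by the couplings optimal at $A$. Each vertex optimal at $A$ satisfies
\[
\varphi(\rho(A,H),v)=D(A)+\langle g,H\rangle+o(\|H\|),
\]
and so does the minimum of these finitely many functions. Thus $\grad D(A)=g$. Under (ii), this applies also at each $A'$ near $A$. There $\grad D(A')=\grad\varphi(A',v)$ for one of the same vertices $v$, and each of these gradients tends to $g$ as $A'\to A$.

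Averaging over pairs shows that $V^{\mathrm{opt}}_\iota$ and $V^{\mathrm{fix}}_\iota(\cdot;\Gamma)$ have the same value and gradient at a regular $A$ when $\Gamma$ is optimal there. By (i) and the quotient rule, this identity and the two continuity statements pass to the ratio. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:main}.}
Write $G(A)=\grad F(A)$. By Proposition~\ref{prop:envelope}, this is the direction used by the iteration at any $A\in\mathcal U$. The step size, projection, and threshold of trial $j$ are then
\[
t_j(A)=\frac{2^{-j}}{\max\{1,\|G(A)\|\}},
\quad
T_j(A)=\rho\bigl(A,t_j(A)G(A)\bigr),
\quad
\ell_j(A)=F(A)+\omega t_j(A)\|G(A)\|^2,
\]
where $T_j(A)$ represents the same subspace as the QR trial. All three are continuous on $\mathcal U$. Hence, for each $j\geq0$ and $c\in\mathbb R$, the set
\[
\mathcal O_{j,c}=\bigl\{A\in\mathcal U:\ T_j(A)\in\mathcal U,\ \ F(A)<c<\ell_j(A)<F(T_j(A))\bigr\}
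\]
is open. By (i) and the last inequality, trial $j$ passes at each of its points.

\smallskip
\emph{Every nonstationary $A\in\mathcal U$ lies in some $\mathcal O_{j,c}$.}
As $j\to\infty$, we have $T_j(A)\to A$, and Eq.~\eqref{eq:grad} gives
\[
F(T_j(A))-\ell_j(A)=(1-\omega)\,t_j(A)\|G(A)\|^2+o(t_j(A)).
\]
Choose $j$ so large that this is positive and $T_j(A)\in\mathcal U$. Since $F(A)<\ell_j(A)$, we may choose $c$ strictly between them.

In particular, some trial passes at a nonstationary $A_\tau\in\mathcal L_0$. Then Eq.~\eqref{eq:armijo} gives the inequality in (a), so $A_{\tau+1}\in\mathcal L_0$. By induction, (a) holds and all iterates lie in $\mathcal L_0$. The continuous function $F$ is bounded on this compact set, which gives (b).

\smallskip
\emph{Each $\mathcal O_{j,c}$ is visited at most once.}
If $A_\tau\in\mathcal O_{j,c}$, the first passing trial has an index $i\leq j$, so
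\begin{equation}
F(A_{\tau+1})\geq\ell_i(A_\tau)\geq\ell_j(A_\tau)>c.
\label{eq:jump}
\end{equation}
All later iterates therefore have $F>c$, whereas $F<c$ on $\mathcal O_{j,c}$.

\smallskip
For $\varepsilon>0$, finitely many sets $\mathcal O_{j,c}$ cover the compact set $\{A\in\mathcal L_0:\|G(A)\|\geq\varepsilon\}$, so this set is visited only finitely often. Thus $\|G(A_\tau)\|\to0$. By continuity, $G$ vanishes at every accumulation point, which proves (c). \hfill$\blacksquare$

\section{Accumulation Points in the Presence of Ties}
\label{ap:ties}

\paragraph{Proof of Proposition~\ref{prop:ties}.}
By Eq.~\eqref{eq:armijo}, the values $F(A_\tau)$ are nondecreasing, so the iterates and their accumulation points lie in $\mathcal L_0$. Let $\bar A$ be a regular accumulation point. The coupling polytopes are compact, so $(A_\tau,\Gamma_\tau)$ has an accumulation point of the form $(\bar A,\bar\Gamma)$. By continuity of each $\varphi^{(\vartheta)}$ and $D^{(\vartheta)}$, the collection $\bar\Gamma$ is optimal at $\bar A$. Proposition~\ref{prop:envelope} shows that $F$ is differentiable at $\bar A$ with gradient $G(\bar A,\bar\Gamma)$.

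Since $V^{\mathrm{fix}}_W\geq V^{\mathrm{opt}}_W\geq\nu$, the function $G(A,\Gamma)$ is continuous on $\mathcal U\times\prod_\vartheta\Pi_\vartheta$. Use it in place of $G(A)$ in the definitions of $t_j$, $T_j$, and $\ell_j$. Each $\mathcal O_{j,c}$ then becomes an open set of pairs $(A,\Gamma)$, and Eq.~\eqref{eq:jump} shows as before that $(A_\tau,\Gamma_\tau)$ visits it at most once. If $G(\bar A,\bar\Gamma)\neq0$, the covering step in Appendix~\ref{ap:main}, which uses Eq.~\eqref{eq:grad} only at $\bar A$, places $(\bar A,\bar\Gamma)$ in one of these sets. This is impossible for an accumulation point. Hence $\grad F(\bar A)=0$. \hfill$\blacksquare$

\end{document}
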